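# The limits of bunching: auctions with private reliability and set-dependent execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaccari (2026) shows that an auction must bunch bidders who differ only in unverifiable, payoff-irrelevant reliability. This paper determines what that restriction costs when execution depends on the whole winner set. There are $n$ symmetric bidders and a fixed number of objects. Values and reliabilities are independent, the value density on $[0,1]$ is bounded away from zero and infinity, bidder payments cannot depend on success, and execution effort is strictly feasible.

With finitely many reliability types, bunching is the only restriction in large markets. Every lottery over winner compositions whose mean is proportional to the prior can be approximated by a deterministic, dominant-strategy, uniform-price auction. The seller's value converges to that of a linear program. The best Bayesian mechanisms fall short of this limit by $\Theta(1/n)$. The best randomized dominant-strategy mechanisms fall short by $\Theta(1/n)$ if the optimal compositions have full linear span, and by $\Theta(n^{-1/3})$ in the remaining, nongeneric case.

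In a dual-sourcing model with continuous reliability, the Bayesian and dominant-strategy rates are $n^{-4/5}$ and $n^{-1/2}$ for every reliability density bounded away from zero and infinity.

## 1 Introduction

An authority that awards several concessions cares about how the winners fit together. A network may work only if every operator is competent. A project may need two complementary technologies. A second supplier may be useful mainly when the first one fails. Firms often know these characteristics better than the authority does, and have no reason to disclose anything that would make them lose.

Vaccari (2026) studies auctions whose outcome must be carried out by an executor subject to moral hazard. His Proposition 3 is a bunching result: if reliability does not enter a bidder's payoff, reporting it cannot change the bidder's interim probability of winning. His Proposition 4 then optimizes over single-object mechanisms that disregard reliability reports. Separately, his Proposition 7 solves the problem in which execution depends on the winner set and all execution parameters are public.

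This paper combines private reliability with set-dependent execution. It asks how much the seller can gain by using reliability reports, and what stops her from gaining more.

Three bidders show why there is something to gain. Let a bidder win exactly when the other two report different types, out of two possible types. No report affects its author's outcome. Yet whenever anyone wins, there are two winners and they have the same type. Bunching fixes the distribution of a typical winner's type, but leaves room to correlate the winners.

The analysis, for symmetric bidders whose reliability is independent of their value, has three main results.

First, with finitely many types, bunching is the only constraint that survives in a large market. Any distribution of winner compositions consistent with it can be approximated by a deterministic dominant-strategy auction. This identifies the seller's limiting value, which can exceed the value of disregarding reports by an arbitrarily large factor.

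Second, dominant strategies impose a further constraint in finite markets. An auction cannot both concentrate its awards on the highest bidders and tightly control the mix of types among the winners. I prove an inequality that quantifies this conflict. Matching constructions then give the order of the seller's loss for all finite-type execution primitives under which effort is strictly feasible. Only two orders occur, $1/n$ and $n^{-1/3}$, and a spanning condition decides between them. The Bayesian loss always has order $1/n$.

Third, the separation can be robust. With finitely many types, the slower order requires a special prior. With continuous reliability and two winners who back each other up, dominant strategies converge more slowly for every density bounded away from zero and infinity.

Section 2 describes the environment. Section 3 finds the large-market optimum, and Section 4 the rates of convergence. Section 5 treats continuous reliability, and Section 6 concludes. Proofs are in the Appendix.

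### 1.1 Related literature

The executor's contract, the bunching property, and set-dependent execution come from Vaccari (2026). The revenue calculations follow Myerson (1981). Like Vaccari, I exclude bidder payments that depend on success. Porter et al. (2002) use such payments to elicit success probabilities.

The closest other work is Antić and Steverson (2017). Their principal takes a binary action on each of several agents with type-independent preferences, without transfers. She gains from complementarities by coordinating her actions while holding each agent's chances fixed. That idea is theirs, and the target lottery in Example 1 follows their assortative logic. Kattwinkel et al. (2026) study two agents with opposed interests. They relate profitable Bayesian elicitation to nonadditivity and optimal transport, and in their model only constant rules are dominant-strategy implementable. The contributions here are the deterministic implementation of arbitrary compositions and the tight loss bounds, which arise because the seller must also screen values.

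The requirement that an agent cannot influence its own selection is known as impartiality (Alon et al., 2011; Holzman and Moulin, 2013). In those papers agents evaluate one another. Baharav and Flanigan (2024) study panels chosen from self-reported features under quotas, and bound the gain from lying. Aggarwal et al. (2011) use hat-guessing puzzles to derandomize digital-goods auctions. Theorem 1 solves a puzzle of that kind, using the hypergraph coloring theorem of Pippenger and Spencer (1989).

Finally, Manelli and Vincent (2010) and Gershkov et al. (2013) establish the equivalence of Bayesian and dominant-strategy implementation with independent, linear, one-dimensional private values. Bidder preferences here have that form. The gap comes from the seller's interest in the joint distribution of the winners' other characteristics.

## 2 Environment

A seller has $K$ identical objects and faces $n$ risk-neutral bidders with unit demand. Bidder $i$ privately knows a value $v_i\sim F$ and a reliability type $a_i\sim\mu$ in a set $T$. All $2n$ variables are independent. The bidder's payoff is $v_i$ if it wins, less its payment.

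Until Section 5, $T$ is finite, $|T|\ge2$, and $\mu$ has full support. Lemma 1 and Proposition 1 also apply when $T$ is an interval.

**Assumption 1.** *$F$ has support $[0,1]$ and a density with $0<f_0\le f\le f_1<\infty$.*

The *composition* of a winner set $A$ is the vector $c=\sum_{i\in A}e_{a_i}\in\mathbb Z_+^T$, where $e_t$ is a unit vector. Thus $c_t$ counts winners of type $t$, and $|c|=|A|\le K$.

Under effort, execution succeeds with probability $\sigma(c)$ and gives the seller an expected payoff $g(c)$. Effort accounts for $\Delta(c)\in[0,\sigma(c)]$ of the success probability. These functions vanish at $c=0$ and are otherwise arbitrary.

The seller first commits to a measurable direct mechanism. It maps reports to a possibly random winner set, bidder payments, and a success bonus $b\in[0,B]$ for the executor. The executor then decides whether to exert effort at cost $\psi>0$, before types are realized. Effort is induced if
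$$\mathbb E[\Delta(c)b]\ge\psi .$$
The seller's payoff is then expected revenue plus $\mathbb E[g(c)-\sigma(c)b]$. All values below are conditional on inducing effort.

I compare three classes of mechanisms:

- A *Bayesian* mechanism is interim incentive compatible and individually rational.
- A *dominant-strategy* mechanism has both properties for every profile of rival reports, in expectation over its own lottery.
- A *deterministic* mechanism is a dominant-strategy mechanism that uses no lottery.

The seller's supremum payoffs are $V_n^{\rm BIC}\ge V_n^{\rm DS}\ge V_n^{\rm det}$. Asymptotic statements hold all primitives except $n$ fixed.

I repeatedly use the standard sufficient condition for implementation. If a bidder's winning probability is independent of its reliability report and nondecreasing in its bid, envelope payments make truth-telling optimal and leave zero utility to the lowest value. The condition is applied at the interim stage for Bayesian mechanisms, and for each profile of rival reports for dominant-strategy mechanisms.

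## 3 Bunching and the large-market optimum

### 3.1 Representative lotteries

For any mechanism, define
$$\kappa:=\mathbb E|A|,\qquad D:=\mathbb E\sum_{i\in A}\bigl(1-F(v_i)\bigr).$$
The *displacement* $D$ measures how far down the value distribution the mechanism reaches for its winners. The first lemma records the aggregate form of Vaccari's bunching result and the revenue cost of displacement.

**Lemma 1.** *Under Assumption 1, every Bayesian mechanism has the following properties.*

*(i) For every bounded measurable $h$, $\ \mathbb E\sum_{i\in A}h(a_i)=\kappa\,\mathbb E h(a_1)$.*

*(ii) Expected revenue is at most $\kappa-2D/f_1$. With envelope payments, it is at least $\kappa-2D/f_0$.*

*(iii) $D\ge\kappa^2/(4n)$.*

A bonus in $[0,B]$ has the same cost and incentive effect as a lottery on $\{0,B\}$ with the same mean. A mechanism can therefore be summarized by a lottery $\pi$ over the finitely many *outcomes* $\omega=(c,b)$ with $b\in\{0,B\}$. Distances between lotteries are in total variation. Write
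$$R(\pi):=\mathbb E_\pi\bigl[|c|+g(c)-\sigma(c)b\bigr],\qquad I(\pi):=\mathbb E_\pi[\Delta(c)b].$$

Call $\pi$ *representative* if $\mathbb E_\pi c=(\mathbb E_\pi|c|)\,\mu$. By Lemma 1, every Bayesian mechanism has a representative lottery, and if it induces effort its payoff is at most
$$V^*:=\max\{R(\pi):\ \pi\text{ is representative and }I(\pi)\ge\psi\}.\tag{1}$$
If this linear program is infeasible, no mechanism induces effort. I assume strict feasibility.

**Assumption 2.** *Some representative lottery $\pi^\circ$ satisfies $I(\pi^\circ)>\psi$.*

### 3.2 Deterministic implementation

Representativeness is a weak, aggregate consequence of Bayesian incentive compatibility. Deterministic dominant-strategy implementation demands much more, since a bidder must not be able to profit from its reliability report at any profile. In large markets, the two requirements allow the same outcome lotteries.

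**Theorem 1.** *Suppose that Assumption 1 holds and $T$ is finite.*

*(i) **Implementation.** For every representative $\pi$ and $\varepsilon>0$, there is an $m$ such that, for all $n>m$, some deterministic mechanism has an outcome lottery within $\varepsilon$ of $\pi$. Its winners are among the $m$ highest bidders and pay the $(m+1)$th highest bid. Losers pay nothing.*

*(ii) **Value.** Under Assumption 2, $V_n^{\rm det}$, $V_n^{\rm DS}$ and $V_n^{\rm BIC}$ all converge to $V^*$.*

The construction assigns a target composition to every profile of reports. A bidder who wins at one profile must also win at every profile obtained by changing its own report. Each award must therefore fill suitable vacancies at $|T|$ profiles at once. Choosing the awards consistently is a hypergraph matching problem. Representativeness is the condition that makes vacancies of all types equally easy to fill.

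**Example 1 (every winner must be competent).** Let $K\ge2$, $T=\{0,1\}$, $\mu_1=\alpha$, $B=1$ and $\psi<\alpha$. Let $\Delta=\sigma=1$ when there are $K$ winners of type 1, and $\Delta=\sigma=0$ otherwise. Let $g=G\sigma$ with $G>0$.

A representative lottery succeeds with probability at most $\alpha$. It attains this bound by choosing $K$ winners of type 1 with probability $\alpha$, and $K$ winners of type 0 otherwise. Hence $V^*=K+G\alpha-\psi$.

A mechanism that disregards reliability reports succeeds with probability at most $\alpha^K$. It cannot induce effort if $\psi>\alpha^K$, and otherwise earns at most $K+G\alpha^K-\psi$. The ratio of $V^*$ to this bound tends to $\alpha^{1-K}$ as $G$ grows.

For $K=2$, the implementation is explicit. Divide the shortlisted bidders into trios by index. Award the objects to the two agreeing members of the first trio that is not unanimous. A bidder wins exactly when all earlier trios are unanimous and its two partners disagree, so its own report is irrelevant. Conditional on a sale, both winners have type 1 with probability $\alpha$.

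## 4 The cost of dominant strategies

Theorem 1 uses a long shortlist, which lowers the price. The next result shows that every dominant-strategy mechanism faces this trade-off.

**Proposition 1.** *Suppose that Assumption 1 holds. Let $w:T\to\mathbb R$ be bounded and measurable, with $\mathbb Ew(a_1)=0$ and $\mathbb Ew(a_1)^2=1$, and let $\kappa_0>0$. There is a $\gamma>0$, depending only on $K$, $\kappa_0$ and $\|w\|_\infty$, such that every dominant-strategy mechanism with $\kappa\ge\kappa_0$ satisfies*
$$D\cdot\Bigl(\mathbb E\Bigl|\sum_{i\in A}w(a_i)\Bigr|\Bigr)^2\ \ge\ \frac{\gamma}{n}.\tag{2}$$

If the awards are concentrated on the top $m$ bidders, the types in that group deviate from the prior by about $m^{-1/2}$. A Bayesian mechanism can offset the deviation by favoring whichever type is scarce. Inequality (2) says that a dominant-strategy mechanism must pass a fixed share of the deviation on to the winners. This holds even though each bidder's chances may depend arbitrarily on the reports of its rivals.

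Whether the deviation is costly depends on the solutions of (1). Let $\mathcal C^*$ be the set of compositions that have positive probability under at least one optimal lottery.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $T$ is finite.*

*(i) **Bayesian mechanisms.** $V^*-V_n^{\rm BIC}=\Theta(1/n)$.*

*(ii) **Dominant strategies with spanning.** If $\mathcal C^*$ spans $\mathbb R^T$, then $V^*-V_n^{\rm DS}=\Theta(1/n)$.*

*(iii) **Dominant strategies without spanning.** Otherwise, $V^*-V_n^{\rm DS}=\Theta(n^{-1/3})$.*

With spanning, the seller absorbs a sampling deviation by changing the probabilities of compositions that are already optimal. In Example 1, she varies how often all winners have type 1. The mechanism for part (ii) reads reports in decreasing order of bids, and spreads its remaining probability more thinly after an unrepresentative stretch.

Without spanning, some deviations force her to use an inferior composition. She then balances a revenue loss of order $m/n$ against an execution loss of order $m^{-1/2}$.

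### 4.1 A two-technology example

Let $K=2$, let $\mu$ be uniform on $\{0,1\}$, and set $B=1$ and $\psi=1/4$. Let $g=\Delta=\sigma=1$ when there is one winner of each type, and zero otherwise. Then $V^*=11/4$ and $\mathcal C^*=\{(1,1)\}$, so part (iii) applies. Disregarding reports yields at most $9/4$.

With certified types, the seller still cannot exceed $V^*$. She gets within $O(1/n)$ of it by running a second-price auction within each type. Certification is therefore worth $\Theta(n^{-1/3})$ under dominant strategies, but only $O(1/n)$ under Bayesian incentive compatibility.

In this example, a deterministic auction attains the order $n^{-1/3}$. By de Bruijn et al. (1951), $\{0,1\}^m$ can be partitioned into $\binom m{\lfloor m/2\rfloor}$ chains in which each step changes one 0 into a 1. Shortlist the top $m$ bidders and order them by index. A shortlisted bidder wins, at the $(m+1)$th highest bid, if flipping its report would lead to an adjacent profile in the same chain.

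This condition does not depend on the bidder's own report. There are never more than two winners, and away from the ends of a chain there is one of each type. The ends have probability $O(m^{-1/2})$. Taking $m=\lceil n^{2/3}\rceil$ and the constant bonus $\psi/\Pr(c=(1,1))$ gives a loss of $O(n^{-1/3})$.

## 5 When reliability is continuous

Spanning can fail only if $\mu$ lies in one of finitely many proper subspaces generated by compositions. With finite $T$, the slower rate is therefore nongeneric. This section gives a model in which the separation does not depend on a special prior.

In the *dual-sourcing model*, $K=2$ and $a_i\in[0,1]$ is the probability that bidder $i$ performs. Execution succeeds if effort is exerted and at least one winner performs:
$$\Delta(A)=\sigma(A)=1-\prod_{i\in A}(1-a_i),\qquad g=G\sigma,\quad G>0 .$$

Let $H$ be the distribution function of $a_i$, and let $\tau(a):=H^{-1}(1-H(a))$. The seller would like to pair each type $a$ with the type $\tau(a)$ at the opposite quantile. The counterpart of (1) is
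$$V^*:=2+G\bigl(2\,\mathbb Ea_1-\mathbb E[a_1\tau(a_1)]\bigr)-\psi .$$

**Theorem 3.** *In the dual-sourcing model, suppose that Assumption 1 holds, that $H$ has a density on $[0,1]$ bounded away from zero and infinity, and that $0<\psi<B\,\mathbb Ea_1$. Then*
$$V^*-V_n^{\rm BIC}=\Theta(n^{-4/5}),\qquad V^*-V_n^{\rm DS}=\Theta(n^{-1/2}).$$

A simple format attains the dominant-strategy rate. The seller shortlists about $\sqrt n$ bidders by price. She pairs the most reliable with the least reliable, the second most with the second least, and so on, and draws one pair at random. No dominant-strategy mechanism improves on this format by more than a constant factor in the loss. Disregarding reports loses a constant, because $\mathbb E[a_1\tau(a_1)]<(\mathbb Ea_1)^2$.

## 6 Concluding remarks

In the environments studied here, unverifiable reports cannot improve the reliability of the average winner. In a large market, they can determine how winners are grouped. Certification retains two roles. It allows the seller to select a better population of winners, and it can spare her the long shortlist that dominant strategies require.

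Bidders in these mechanisms are indifferent among reliability reports. Payoff irrelevance makes this unavoidable, and the results concern the truthful equilibrium without collusion. The general upper bounds in Theorems 2 and 3 use lotteries. I have not determined the rate for deterministic auctions outside Section 4.1.

## Appendix A. Proofs

Let $x_i(v,a)$ be bidder $i$'s winning probability. I use a standard fact about random sets. A vector in $[0,1]^m$ whose sum is at most an integer $k$ is the vector of inclusion probabilities of a random set of size at most $k$. If the sum equals $k$, the size can be taken to be exactly $k$.

### A.1 The large-market optimum

**Proof of Lemma 1.** A bidder's interim utility is the maximum, over reports, of functions that are affine in $v_i$ and do not involve $a_i$. It is therefore a convex function $U_i(v_i)$. For every $a_i$, the truthful interim winning probability is a subgradient of $U_i$, so it equals $U_i'(v_i)$ outside a countable set of values. Independence gives (i).

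The revenue identity says that expected revenue is $\mathbb E\sum_{i\in A}\varphi(v_i)-\sum_iU_i(0)$, where $\varphi(v)=v-(1-F(v))/f(v)$. Part (ii) follows from $U_i(0)\ge0$ and
$$\frac{2(1-F(v))}{f_1}\le 1-\varphi(v)\le\frac{2(1-F(v))}{f_0}.$$

For (iii), put $s=\kappa/(2n)$. The expected number of bidders with $1-F(v_i)\le s$ is $\kappa/2$. The expected number of winners with $1-F(v_i)>s$ is thus at least $\kappa/2$, and $D\ge s\kappa/2$. ∎

The next proof uses the following theorem of Pippenger and Spencer (1989), in the maximum-degree form that also follows from Kahn (1996).

> For every integer $r\ge2$ and $\eta>0$, there is a $\delta>0$ such that the following holds for all sufficiently large $\Lambda$. Suppose that every edge of a finite hypergraph has $r$ vertices, every vertex lies in at most $\Lambda$ edges, and every two vertices share at most $\delta\Lambda$ edges. Then the edges can be partitioned into at most $(1+\eta)\Lambda$ matchings.

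**Proof of Theorem 1.** Let $\kappa=\mathbb E_\pi|c|$. If $\kappa=0$, nobody wins and the bonus is chosen as in Step 4. Assume $\kappa>0$. Put $d=|T|$ and $\Gamma=\kappa^{d-1}\prod_t\mu_t$, and fix a small $\eta>0$.

*Step 1: the hypergraph.* For every $a\in T^m$, independently draw a target $(c(a),b(a))$ from $\pi$. Create a *vacancy* $(a,t,k)$ for each $t\in T$ and $1\le k\le c_t(a)$. A *line* $(i,a_{-i})$ consists of the $d$ profiles $(t,a_{-i})$, $t\in T$.

The vertices are the vacancies and the lines. An edge consists of one line $(i,a_{-i})$ together with, for each $t$, one vacancy of type $t$ at the profile $(t,a_{-i})$. Include all such edges.

Each edge has $d+1$ vertices, and each line lies in at most $K^d$ edges. Any two vertices of an edge determine its line. Hence any two vertices share at most $K^d$ edges.

*Step 2: degrees.* A vacancy of type $t$ at $a$ has degree
$$Y(a,t):=\sum_{i:\,a_i=t}\ \prod_{s\ne t}c_s(s,a_{-i}).$$
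All profiles appearing in this expression are distinct. The summands are therefore independent and bounded by $K^{d-1}$. By representativeness, each has mean $\prod_{s\ne t}\kappa\mu_s=\Gamma/\mu_t$.

Call $a$ *typical* if each type $t$ occurs within $m^{2/3}$ of $m\mu_t$ times. A profile drawn from $\mu^m$ is typical with probability $1-o(1)$.

Fix a typical $a$. If $a'$ differs from $a$ in at most one coordinate, then $\mathbb EY(a',t)=\Gamma m+O(m^{2/3})$. Hoeffding's inequality and a union bound over these $O(m)$ profiles show that
$$(1-\eta)\Gamma m\le Y(a',t)\le(1+\eta)\Gamma m\quad\text{for all such $a'$ and all $t$}\tag{3}$$
with probability $1-o(1)$, uniformly over typical $a$.

*Step 3: the selection rule.* Delete every vacancy of degree above $\Lambda=(1+\eta)\Gamma m$, together with its edges. When (3) holds, no edge through a vacancy at $a$ is deleted. For large $m$, partition the remaining edges into $\lceil(1+\eta)\Lambda\rceil$ matchings, some possibly empty, and choose one uniformly.

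Under (3), each vacancy at $a$ is covered with probability at least $(1-\eta)/(1+\eta)^2-o(1)$. All vacancies at $a$ are thus covered with probability at least $1-3K\eta-o(1)$.

Declare $i$ a winner at $a$ if the chosen matching covers the line $(i,a_{-i})$. This does not depend on $a_i$. An edge on that line contains exactly one vacancy at $a$, and its type is $a_i$. Since the matching uses each line and each vacancy at most once, winners at $a$ correspond bijectively to covered vacancies at $a$, with types preserved.

There are consequently at most $K$ winners at every profile. Their composition is $c(a)$ when all vacancies are covered. Use the bonus $b(a)$. For small $\eta$ and large $m$, the outcome lottery is within $\varepsilon$ of $\pi$.

*Step 4: the auction.* Steps 1–3 define a lottery over finitely many deterministic selection rules. Shortlist the $m$ highest bidders, breaking ties by index, and label them in index order. The $(m+1)$th highest value $p$ has an atomless distribution and is independent of the shortlisted types. Partition $[0,1]$ into intervals whose probabilities under that distribution equal the probabilities of the rules. Apply the rule whose interval contains $p$, and charge each winner $p$.

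Fix the reports of $i$'s rivals. Every bid that puts $i$ on the shortlist produces the same price, labels and rule, and $i$'s reliability report does not affect whether it wins. The bidder therefore faces either no offer or a posted price equal to the $m$th highest rival bid. This proves (i).

For (ii), let $\pi^*$ solve (1). For any $\beta\in(0,1)$, the representative lottery $(1-\beta)\pi^*+\beta\pi^\circ$ has incentive strictly above $\psi$. A sufficiently close approximation from (i) induces effort. With $m$ fixed, the price converges in mean to one as $n\to\infty$. Letting $\varepsilon$ and then $\beta$ vanish gives $\liminf V_n^{\rm det}\ge V^*$. Lemma 1 gives $V_n^{\rm BIC}\le V^*$. ∎

### A.2 Rates of convergence

**Proof of Proposition 1.** Apply the convexity argument of Lemma 1 with rival reports held fixed. It shows that $x_i$ almost surely equals a function of $(v,a_{-i})$. I use that version below.

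Let $s=\min\{1,2D/\kappa\}$, $m=ns$ and $S=\{i:1-F(v_i)\le s\}$. The definition of $D$ gives $\mathbb E\sum_{i\in S}x_i\ge\kappa/2$. Lemma 1(iii) gives $m\ge\kappa_0/2$. Define
$$Z=\frac1{\sqrt m}\sum_{j\in S}w(a_j),\qquad W=\|w\|_\infty\sqrt{2/\kappa_0},\qquad L=2\sqrt{K/\kappa_0}.$$
Then $\mathbb EZ^2=1$, and each bidder contributes at most $W$ to $Z$ in absolute value. Let $h$ be the projection of $\mathbb R$ onto $[-L-2W,\,L+2W]$.

The argument now leaves out one bidder at a time, as in Stein's method. Condition on $v$. If $i\notin S$, then $x_iw(a_i)h(Z)$ has mean zero.

If $i\in S$, put $Z_i=Z-w(a_i)/\sqrt m$. Then $x_iw(a_i)h(Z_i)$ has mean zero. Since $h$ is nondecreasing and is the identity on its range,
$$w(a_i)\bigl(h(Z)-h(Z_i)\bigr)\ge\frac{w(a_i)^2}{\sqrt m}\,\mathbf 1\{|Z_i|\le L+W\}.$$
Multiply by $x_i$ and integrate over $a_i$, which enters neither $x_i$ nor $Z_i$. Because $|Z|\le L$ implies $|Z_i|\le L+W$, summing over $i$ and taking expectations yields
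$$
\begin{aligned}
(L+2W)\,\mathbb E\Bigl|\sum_{i\in A}w(a_i)\Bigr|
&\ge\sum_i\mathbb E[x_iw(a_i)h(Z)]\\
&\ge\frac1{\sqrt m}\,\mathbb E\Bigl[\mathbf 1\{|Z|\le L\}\sum_{i\in S}x_i\Bigr]\\
&\ge\frac1{\sqrt m}\Bigl(\frac\kappa2-\frac K{L^2}\Bigr)\ge\frac{\kappa}{4\sqrt m}.
\end{aligned}
$$
Since $m\le2nD/\kappa$, inequality (2) holds with $\gamma=\kappa_0^3/\bigl(32(L+2W)^2\bigr)$. ∎

The constructions for Theorem 2 use two preliminary facts.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and $T$ is finite.*

*(i) For every representative $\pi$ and $K<m<n$, some dominant-strategy mechanism has $D\le Km/n$ and an outcome lottery within $O(m^{-1/2})$ of $\pi$, uniformly in $n$.*

*(ii) Suppose that a sequence of Bayesian, or dominant-strategy, mechanisms with envelope payments has $D=O(\varepsilon_n)$ and outcome lotteries within $O(\varepsilon_n)$ of a solution of (1), where $\varepsilon_n\to0$. Then that class contains effort-inducing mechanisms with payoff at least $V^*-O(\varepsilon_n)$.*

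**Proof of Lemma 2.** For (i), let $\kappa=\mathbb E_\pi|c|$. Shortlist the top $m$ bidders, of whom $m_t$ report type $t$. Set
$$\theta=\min\Bigl\{1-\frac Km,\ \min_t\frac{m_t}{m\mu_t}\Bigr\}$$
if every $m_t\ge K$, and $\theta=0$ otherwise.

With probability $\theta$, draw $(c,b)$ from $\pi$ and choose $c_t$ shortlisted bidders of each type $t$ uniformly. Otherwise, pay no bonus and choose a set of size at most $K$ that includes each shortlisted bidder of type $t$ with probability
$$\frac{\kappa/m-\theta\kappa\mu_t/m_t}{1-\theta}.$$
These numbers lie in $[0,1]$ and sum to $\kappa$.

Every shortlisted bidder wins with total probability $\kappa/m$. The allocation is therefore implementable, and $D\le Km/n$. Chebyshev's inequality and the binomial variance give $\mathbb E(1-\theta)=O(m^{-1/2})$.

For (ii), apply (i) to $\pi^\circ$ with a large fixed $m$. The resulting mechanism has a bounded payoff and an incentive exceeding $\psi$ by a positive constant. Run it with probability $C\varepsilon_n$, and run the given mechanism otherwise. For a large constant $C$, the mixture induces effort. Lemma 1(ii) gives the payoff bound. ∎

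**Proof of Theorem 2.**

*Lower bounds on the loss.* An effort-inducing mechanism has $\kappa\ge\psi/B$, and its outcome lottery $\pi$ is feasible in (1). By Lemma 1, its loss relative to $V^*$ is at least
$$\bigl(V^*-R(\pi)\bigr)+2D/f_1.\tag{4}$$
Lemma 1(iii) gives the lower bounds in (i) and (ii).

Suppose that spanning fails, and choose $w\ne0$ orthogonal to $\mathcal C^*$. An optimal lottery has a mean composition that is a positive multiple of $\mu$, so $w\cdot\mu=0$. Normalize $\mathbb Ew(a_1)^2=1$.

Write $\pi$ as a mixture of the finitely many vertices of the feasible set of (1). Optimal vertices have $\mathbb E|w\cdot c|=0$, and the other vertices lose at least a fixed positive amount. Hence $\mathbb E_\pi|w\cdot c|\le C(V^*-R(\pi))$ for a constant $C$.

By (4), both $D$ and $\mathbb E|w\cdot c|$ are at most a constant times the loss. For a dominant-strategy mechanism, Proposition 1 then shows that the cube of the loss is at least a positive constant times $1/n$.

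*Upper bound in (iii).* Apply Lemma 2 with $m=\lceil n^{2/3}\rceil$.

*Upper bound in (i).* Let $\pi^*$ be optimal, $\kappa=\mathbb E_{\pi^*}|c|$ and $\underline\mu=\min_t\mu_t$. Form $K$ groups of $n'=\lfloor n/K\rfloor$ bidders, ignoring the rest.

After receiving reports, draw $(c,b)$ from $\pi^*$. Prepare $c_t$ tickets of each type $t$ and $K-|c|$ blanks, and assign one to each group uniformly at random. In a group with ticket $t$, admit each bidder who reported $t$ independently with probability $\underline\mu/\mu_t$. The highest admitted bidder wins.

A bidder reporting $(v,t)$ wins with interim probability
$$\frac{\kappa\mu_t}{K}\cdot\frac{\underline\mu}{\mu_t}\cdot\bigl(1-\underline\mu(1-F(v))\bigr)^{n'-1}.$$
This is independent of $t$ and nondecreasing in $v$. All nonblank tickets are filled except with probability at most $K(1-\underline\mu)^{n'}$. Moreover,
$$D=\kappa\underline\mu\, n'\int_0^1s(1-\underline\mu s)^{n'-1}ds=O(1/n).$$
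Lemma 2(ii) applies.

*Upper bound in (ii).* Let $\Omega^*$ be the set of outcomes used by some optimal lottery. By averaging, choose an optimal $\pi^*$ with support $\Omega^*$. Let $\kappa=\mathbb E_{\pi^*}|c|$ and $\underline\pi=\min_{\omega\in\Omega^*}\pi^*_\omega$.

The linear map $P\mapsto\sum_\omega P_\omega c_\omega$ sends $\mathbb R^{\Omega^*}$ onto $\mathbb R^T$, and sends $\pi^*$ to $\kappa\mu\neq0$. Choose a linear right inverse that sends $\kappa\mu$ to $\pi^*$, and let $\xi(t)$ be the image of $\kappa e_t$. Then
$$\mathbb E\xi(a_1)=\pi^*,\qquad\sum_\omega\xi_\omega(t)c_\omega=\kappa e_t.\tag{5}$$
Put $M=\max_t\|\xi(t)\|_1\ge1$ and $\rho=\underline\pi/(100M^2K^2)$.

*Step 1: weights.* Order the bidders by decreasing bid. Divide them into consecutive blocks of sizes $m_0,2m_0,3m_0,\dots$, of which $J=\Theta(\sqrt n)$ are complete. Let $\bar\xi_j$ be the average of $\xi(a_i)$ over block $j$.

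Call the block *good* if $\bar\xi_j\ge\pi^*/2$ coordinatewise, and *bad* otherwise. By Hoeffding's inequality, the constant $m_0$ can be chosen so that block $j$ is bad with probability at most $2^{-8j}$.

Let $k_j$ count the bad blocks before block $j$. Starting from $P^1=0$, define
$$y_j=1-\sum_\omega P^j_\omega,\qquad u_j=\rho\,2^{-k_j}y_j,\qquad P^{j+1}=P^j+u_j\bar\xi_j .$$
Since $\rho M\le1/4$, every $y_j$ is positive. A good block multiplies $y_j$ by at most $1-\rho2^{-k_j-1}$. A bad block multiplies it by at most $1+2^{-k_j}/4$. Bad blocks have distinct values of $k_j$, so the product of their factors is below 2. It follows that
$$y_j\le2,\qquad \rho=u_1\ge u_2\ge\cdots,\qquad\sum_{j\text{ bad}}u_j\le4\rho.\tag{6}$$

If $k_j\ge k\ge1$, some block with index at least $k$ is bad. This has probability at most $2\cdot2^{-8k}$. Thus $2^{k_j}\le\sqrt j$ except with probability $2j^{-4}$. When $2^{k_j}\le\sqrt j$,
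$$y_j\le2\exp\Bigl(-\frac{\rho(j-1-k_j)}{2\sqrt j}\Bigr).$$
Hence
$$\mathbb Ey_j=O(j^{-4}).\tag{7}$$

*Step 2: winning probabilities.* Give each bidder in block $j\le J$ the nominal probability $\tilde x_i=\kappa u_j/(jm_0)$, and give later bidders zero. Proceeding in rank order, let $x_i$ be the minimum of $\tilde x_i$ and the part of the capacity $K$ not yet assigned.

The probability at each rank depends only on reliability reports at earlier ranks. By (6), it is nonincreasing in rank along every sequence of reports. With rival reports fixed, a higher bid moves a bidder to an earlier position in the same sequence of rivals. Its winning probability is therefore nondecreasing in its bid and independent of its reliability report.

Ranks in block $j$ are at most $m_0j^2$. The bidder of rank $\ell$ has $\mathbb E[1-F(v)]=\ell/(n+1)$, and types in rank order are independent of values. By (7),
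$$D\le\frac{\kappa m_0}{n}\sum_jj^2\,\mathbb Eu_j=O(1/n).$$

*Step 3: the winner set.* Write $P=P^{J+1}$, $y=y_{J+1}$, and let $U$ be the sum of $u_j$ over good blocks $j\le J$. By (6),
$$U/2-4\rho M\le1-y\le M(U+4\rho).\tag{8}$$
If $y>1/2$, pay no bonus and use any lottery over feasible sets with inclusion probabilities $x_i$.

Suppose that $y\le1/2$. Then (8) gives $U\ge1/(3M)$, and so
$$P_\omega\ge U\underline\pi/2-4\rho M\ge\underline\pi/(8M)\quad\text{for all }\omega\in\Omega^*.$$
By (5),
$$z:=\sum_i\tilde x_ie_{a_i}=\sum_\omega P_\omega c_\omega .$$
Thus $\sum_i\tilde x_i\le K$, so the capacity cap is inactive and $x=\tilde x$. By spanning, every type occurs in some optimal composition, and hence $z_t\ge\underline\pi/(8M)$ for every $t$.

Draw $\omega=(c,b)$ with probability $P_\omega$, and make no sale with probability $y$. Given $\omega$, select exactly $c_t$ bidders of each type $t$, with inclusion probabilities $c_tx_i/z_t$. These sum to $c_t$ and are at most $8MK^2\rho/\underline\pi<1$. Bidder $i$ wins with total probability $x_i$, as required.

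*Step 4: the outcome lottery.* Since $u_j$ is independent of $\bar\xi_j$, the vector $\mathbb EP$ is a multiple of $\pi^*$. Summing coordinates gives $\mathbb EP=(1-\mathbb Ey)\pi^*$.

By (8), $U$ is bounded by a constant, and so is $\|P\|_1\le M(U+4\rho)$. Also, $\Pr(y>1/2)\le2\,\mathbb Ey$. The outcome lottery is therefore within $O(\mathbb Ey)=O(n^{-2})$ of $\pi^*$. Lemma 2(ii) completes the proof. ∎

### A.3 Continuous reliability

**Proof of Theorem 3.**

*Step 1: the loss.* The map $\tau$ is a decreasing bi-Lipschitz involution that preserves the distribution $H$. Define the usual transport potential and its residual by
$$u(a)=u_0+\int_0^a\tau(s)\,ds,\qquad r(a,a')=aa'-u(a)-u(a').$$
The Lipschitz function $a\mapsto r(a,\tau(a))$ has derivative zero almost everywhere. Choose $u_0$ so that it vanishes. Put $w=\sqrt{12}\,(H-\tfrac12)$, which has mean zero and variance one. Then
$$r(a,a')=\int_{\tau(a)}^{a'}(a-\tau(s))\,ds\ \asymp\ (a'-\tau(a))^2\ \asymp\ (w(a)+w(a'))^2,$$
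where $\asymp$ denotes equality up to positive constant factors.

Let $\eta=\mathbb E[a_1-u(a_1)]$. Then $2\eta=2\mathbb Ea_1-\mathbb E[a_1\tau(a_1)]\ge\mathbb Ea_1$, and $V^*=2+2G\eta-\psi$. Since $r\ge0$, we have $u(a)\le a'-u(a')$ for all $a,a'$. Averaging over $a'$ gives $u\le\eta$.

The difference $\sigma(A)-\sum_{i\in A}(a_i-u(a_i))$ equals $-r(a_i,a_j)$ if $A=\{i,j\}$. It equals $u(a_i)$ if $A=\{i\}$, and zero if $A$ is empty. Lemma 1(i) therefore gives
$$2\eta-\mathbb E\sigma=\mathbb E\,\ell(A),\qquad
\ell(A)=\begin{cases}r(a_i,a_j)&A=\{i,j\},\\ \eta-u(a_i)&A=\{i\},\\ 2\eta&A=\varnothing.\end{cases}\tag{9}$$
All three expressions are nonnegative and bounded. Define
$$Q=\Pr(|A|<2)+\mathbb E\Bigl(\sum_{i\in A}w(a_i)\Bigr)^2 .$$
Then $(2-\kappa)+G(2\eta-\mathbb E\sigma)\asymp Q$.

Because $\Delta=\sigma$, inducing effort costs at least $\psi$. By Lemma 1(ii), every effort-inducing Bayesian mechanism loses at least a positive constant times $Q+D$.

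Conversely, for small $Q$, equation (9) gives $\mathbb E\sigma>\psi/B$. The constant bonus $\psi/\mathbb E\sigma$ then induces effort at cost $\psi$, and with envelope payments the loss is $O(Q+D)$. It remains to find the smallest order of $Q+D$ in each class.

*Step 2: dominant strategies.* If $\kappa<1$, then $Q\ge1/2$. Otherwise, Proposition 1 and Jensen's inequality give $DQ\ge\gamma/n$, so $Q+D\ge2\sqrt{\gamma/n}$.

For the upper bound, shortlist the top $m$ bidders, with $m$ even and of order $\sqrt n$. Sort them by reported reliability, pair positions $j$ and $m+1-j$, and draw one pair uniformly. Each shortlisted bidder wins with probability $2/m$, so the rule is implementable and $D=O(m/n)$.

The sorted variables $H(a_i)$ are uniform order statistics. The sum of the $j$th and the $(m+1-j)$th has mean one and variance at most $1/(m+2)$. Hence $Q=O(1/m)$ and $Q+D=O(n^{-1/2})$.

*Step 3: Bayesian mechanisms.* Call a pair $\{i,j\}$ *excellent* if both members have $1-F(v)\le n^{-4/5}/2$ and $|H(a_i)+H(a_j)-1|\le n^{-2/5}$. The expected number of excellent pairs is at most $1/4$. When none exists, every winner set contributes at least $n^{-4/5}/2$ to the integrand defining $Q+D$. Thus $Q+D\ge\frac38n^{-4/5}$.

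For the upper bound, form two groups of $n'=\lfloor n/2\rfloor$ bidders, and divide $[0,1]$ into $k=\lceil n^{2/5}\rceil$ equal cells. Label a bidder in the first group by the cell containing $H(a_i)$. Label one in the second group by the cell containing $1-H(a_i)$. Among pairs from different groups with equal labels, choose the pair with the highest sum of bids, breaking ties in a fixed order. Make no sale if there is no such pair.

Labels are independent and uniform, and the rule is invariant under permutations of the labels. A bidder's interim winning probability is therefore independent of its reliability report. It is also nondecreasing in its bid.

Among the top $j$ bidders of each group, the $j^2$ events that a cross-group pair has equal labels are pairwise independent, each with probability $1/k$. By Chebyshev's inequality, none occurs with probability at most $k/j^2$. Taking $j=n'$ bounds the probability of no sale. Since a winning pair has $|H(a_i)+H(a_j)-1|\le1/k$, we obtain $Q=O(k/n^2+k^{-2})$.

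Let $j^*$ be the first $j$ at which such a pair appears, with $j^*=n'$ if there is none. Then
$$\mathbb Ej^*\le1+\sum_{j\ge1}\min\{1,k/j^2\}=O(\sqrt k).$$
When there is a sale, the winners' total value is at least the sum of the two groups' $j^*$th highest values. Since $j^*$ is independent of the value order statistics and $1-F(v)\asymp1-v$, it follows that $D=O(\sqrt k/n)$. Hence $Q+D=O(n^{-4/5})$. ∎
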